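# Template-Free Inference of Polylogarithmic Potentials over Sizes and Key Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized resource analyses either check potential functions supplied by the user or infer the coefficients of a fixed template. This article gives an algorithm that searches over all real-valued functions, for linear constraints in which keys are only compared and sizes are only added. Unknown functions that may grow take one size or at most two keys. Unknowns of higher arity must be uniformly bounded.

Using linear programming, the algorithm computes an exponent $d\in\mathbb N\cup\{\infty\}$. Suppose that keys and sizes are at most $n$. If $d$ is finite, the algorithm returns a solution of magnitude $O(\log^d n)$ whose growing part is affine in the logarithm, and no functions achieve a smaller exponent. If $d=\infty$, every solution has magnitude $\exp(\Omega(\sqrt{\log n}))$, and this gap is sharp. For constraints on unary functions of sizes alone, logarithms also match the leading constants of any $O(\log)$ solution that is independent of $n$. The constraints cover the inversion bound for insertion sort, the $O(n\log n)$ bound for merge sort on lists, and the amortized bounds for splay trees and skew heaps.

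## 1 Introduction

The analysis of splay trees begins with a guess: give each node the logarithm of the size of its subtree [Sleator and Tarjan 1985]. What follows is a calculation that a machine can check. But when the same guess fails for another program, we learn little. Some other function of the size might have worked.

**Resource analysis.** Existing techniques leave the guess to a person. Automatic amortized resource analysis fixes a family of linear or polynomial potentials and solves for the coefficients [Hofmann and Jost 2003; Hoffmann and Hofmann 2010]. ATLAS and its successors do the same with logarithmic templates, helped by selected facts about the logarithm [Hofmann et al. 2021; Leutgeb et al. 2021; Walch et al. 2026].

Liquid resource types [Knoth et al. 2020] make the potential function a parameter of a datatype, so that type checking produces constraints on unknown functions of program values. However, the user must supply the bound. Knoth et al. observe that coefficient inference does not extend to dependent bounds, and that their system cannot express the $O(n\log n)$ cost of merge sort on lists. *Can an algorithm find the potential function itself, and certify that no other function does asymptotically better?*

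**Challenge: Searching over all functions.** We answer this question, at the level of the exponent of $\log n$, for constraints that only compare keys and only add sizes. The *principal* unknowns may grow with the range $n$, and each takes one size or at most two keys. Other unknowns may have any arity but must be bounded by a constant. We assume no monotonicity, concavity or definability, and a solution for one $n$ need not resemble a solution for another.

**Logarithms as averages of maxima.** If sizes have very different magnitudes, a sum behaves like its largest term. The constraints then simplify to inequalities between *levels*, which we analyze with a sequence of linear programs. The simplification is sound because logarithms of subset sums are exact averages of maxima. Hence an affine solution on levels becomes a logarithmic solution for all sizes.

**Completeness via sampling.** Conversely, evaluating an arbitrary solution at random, widely separated arguments gives an approximate solution on levels. Each round of linear programming that fails to finish forces this solution to grow by a factor proportional to the number of levels.

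**Contributions.** For the constraints just described, this article contributes the following.

1. *An inference algorithm* that computes an exponent $d$ and, if $d$ is finite, a logarithmic solution of magnitude $O(\log^d n)$. It runs in polynomial time when the number of variables per constraint is fixed.
2. *A completeness theorem* (Theorem 3.7). Every solution has magnitude $\Omega(\log n)$ if $d=1$, magnitude $\Omega((\log n/\log\log n)^d)$ if $2\le d<\infty$, and magnitude $\exp(\Omega(\sqrt{\log n}))$ if $d=\infty$. In particular, the algorithm finds an $O(1)$ or $O(\log n)$ solution whenever one exists.
3. *Optimality of the logarithm in its leading constants*, among $O(\log)$ unary functions of sizes that do not depend on $n$ (Theorem 3.9).
4. *Applications* to first-order programs that neither copy nor discard elements, including merge sort on lists. For multiset rewriting, $d$ also classifies the actual cost per token (Proposition 3.10).

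## 2 Overview

We first recall how value-dependent potentials lead to constraints on functions, and then solve one such system.

### 2.1 Background: Liquid Resource Types

Knoth et al. parameterize lists by a binary function $q$. A cons cell holding $x$ adds $q(x,\nu)$ units of potential to each element $\nu$ of its tail, so a list carries $\sum_{i<j}q(a_i,a_j)$ units. Given $q(x,\nu)=\mathsf{ite}(x>\nu,1,0)$, their checker verifies that insertion sort costs at most the length of its input plus the number of inversions.

The constraints for this example ask for binary functions that satisfy linear inequalities for all program values, with the values inspected only by comparisons. The checker looks for solutions in conditional linear arithmetic. We keep this shape of constraint, make the bound unknown too, and admit every real-valued function.

### 2.2 Our Contribution: Inferring the Function

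Consider a merge sort that deals its input alternately into two lists. Tag each element with its position in the original input, and give potential $f(x,y)$ to neighbors with tags $x<y$. If $x,y,z$ are consecutive, dealing makes $x$ and $z$ neighbors. The core of the resulting system is

$$f(x,y)\ge0,\qquad x<y<z\implies f(x,y)+f(y,z)-2f(x,z)\ge1 .$$

No function that depends only on the order of its arguments is a solution.

**From keys to levels.** We first pass to the gaps $s=y-x$ and $t=z-y$, obtaining $f(s)+f(t)-2f(s+t)\ge1$. Suppose that $s$ lies on a level $h_1$ far above the level $h_2$ of $t$. Then $s+t$ also lies on level $h_1$, and the constraint becomes $F(h_2)-F(h_1)\ge1$. A linear program finds that a negative slope satisfies this constraint, and that an offset restores nonnegativity.

**From levels to potentials.** Reading the level of $s$ as $\ln s$ gives the solution $f(x,y)=\ln n-\ln(y-x)$. Conversely, the range contains $\Theta(\log n)$ levels and $F$ must drop at each, which suggests that no solution is asymptotically smaller. Section 3 proves both directions in general.

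## 3 Technical Details

We write $[n]=\{1,\dots,n\}$, $\lg=\log_2$, and $s_I=\sum_{i\in I}s_i$. Throughout, $n\ge2$.

### 3.1 Setting the Stage: A Core Language

The main theorem concerns constraints and applies to any type system that generates them. To connect it to programs, we use a small rewriting language.

**Syntax and semantics.** Terms are given by

$$t::=\langle x,\omega\rangle\mid C_{\bar x}(t_1,\dots,t_k).$$

A *cell* $\langle x,\omega\rangle$ has a key $x$ and a positive integer ghost weight $\omega$. A symbol $C$, which may be a constructor or a function, carries a tuple $\bar x$ of keys. The size $|t|$ is the total weight of the cells in $t$.

A program is a finite set of rules $l\to r$. Each rule has a rational cost $c$ and a guard $\psi$, which is a Boolean combination of comparisons between keys. Every term variable and every cell of a rule occurs exactly once on each side. Distinct cells have distinct weight variables, and all key variables occur in $l$. Rules apply in any context.

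**Potentials.** An annotation gives each symbol a potential $q_C(\bar x,\bar s)$, where $\bar s$ lists the sizes of its arguments. It also gives each argument position a *rate* $\theta_{C,i}(\bar x,\bar s,\nu)$, which is added for each cell with key $\nu$ below that position. Rates play the role of the abstract potentials of Section 2.1. A cell alone has potential zero, and

$$\Phi(C_{\bar x}(\bar t))=q_C(\bar x,|\bar t|)+\sum_i\Big(\Phi(t_i)+\sum_{\langle\nu,\omega\rangle\text{ in }t_i}\theta_{C,i}(\bar x,|\bar t|,\nu)\Big).$$

In a rule, we treat a term variable $z$ as having a size $s_z\ge0$, no cells and no potential. Let $\Theta_l(z,\nu)$ be the sum of the rates on the path from the root of $l$ to $z$. An annotation is *valid at scale $n$* if all potentials and rates are nonnegative and every rule satisfies

$$\psi\implies\Phi(l)\ge c+\Phi(r),\qquad\psi\implies\Theta_l(z,\nu)\ge\Theta_r(z,\nu)\quad\text{for each }z.$$

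These conditions range over all keys in $[n]$ and all sizes and weights with total at most $n$.

**Lemma 3.1 (Soundness).** *Under an annotation valid at scale $n$, every run from a closed term $t$ with keys in $[n]$ and $|t|\le n$ costs at most $\Phi(t)$.*

*Proof.* For a closing substitution $\sigma$,

$$\Phi(l\sigma)=\Phi(l)+\sum_z\Big(\Phi(z\sigma)+\sum_{\langle\nu,\omega\rangle\text{ in }z\sigma}\Theta_l(z,\nu)\Big),$$

and likewise for $r$. So the potential of the redex drops by at least $c$. The contribution of its context depends on the redex only through its multiset of cells, which does not change. Finally, $\Phi\ge0$. ∎

### 3.2 Constraint Systems

**Syntax.** A *sum* is a possibly empty sum of distinct size variables. There are two kinds of unknown real-valued function.

- A *principal* unknown is applied to at most two key variables, or to one sum.
- A *bounded* unknown is applied to any number of key variables and any number of sums over pairwise disjoint sets of variables.

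A *constraint* states that a rational linear combination of such applications is at least a rational constant, whenever a guard $\psi$ on the keys holds. A *system* $S$ is a finite set of constraints. We let $m\ge2$ bound the number of variables in a constraint.

**Semantics.** A *solution at scale $n$* satisfies each constraint for all keys in $[n]$ and all integer values of its size variables with total at most $n$. Each size variable is declared either positive or nonnegative.

The *magnitude* of a solution is the largest absolute value of a principal unknown. For $K\ge1$, let $\mathrm{opt}_K(n)$ be the infimum of the magnitude over solutions whose bounded unknowns have absolute value at most $K$. It is $\infty$ if there is no such solution.

**Generic annotations.** To analyze a program, write each $q_C$ and $\theta_{C,i}$ as a sum of fresh unknowns. Use a principal unknown for each set of at most two key arguments, a principal unknown for each sum of size arguments, and one bounded unknown of all arguments. Validity is then a system in the sense above.

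**Gap form.** Split each constraint according to the order type of its keys and according to which size variables vanish. Split each unknown in the same way according to its arguments. This preserves solutions and magnitudes. Afterwards, keys occur in strictly increasing tuples, sizes are positive, and sums are nonempty.

The *gap form* of $S$ treats the differences between consecutive keys of a constraint as further size variables. In each application, it replaces the increasing tuple of keys by its consecutive differences, which are sums over disjoint sets.

A principal unknown left without arguments receives a dummy argument and the constraints $f(s_1)=f(s_1+s_2)$. A constraint left without variables receives a dummy variable. Collecting the principal unknowns into a function $f$ with values in $\mathbb R^p$, every constraint now has the form

$$\sum_{\emptyset\ne I\subseteq[k]}a_I\cdot f(s_I)+G(s)\ge b,\tag{1}$$

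where $1\le k\le m$ and $G$ is a linear combination of applications of bounded unknowns.

### 3.3 The Inference Algorithm

**Cases.** A *case* $r$ is a constraint (1) together with an ordering $\pi(1),\dots,\pi(k)$ of its variables, read from highest to lowest. We write $k_r$ and $b_r$ for its $k$ and $b$, and put

$$A_{r,j}=\sum_{I\cap\{\pi(1),\dots,\pi(j)\}\ne\emptyset}a_I,\qquad A_r=A_{r,k}.$$

For a function $F$ with values in $\mathbb R^p$ and levels $h_1>\dots>h_k$, define

$$\begin{aligned}\Lambda_r(F;h)&=\sum_Ia_I\cdot F(\max\{h_j:\pi(j)\in I\})\\&=A_r\cdot F(h_k)+\sum_{j<k}A_{r,j}\cdot\big(F(h_j)-F(h_{j+1})\big).\end{aligned}\tag{2}$$

An *order table* $\gamma$ assigns a real number to each bounded unknown and each ordering of its arguments. The ordering $\pi$ ranks disjoint sums by their highest variables. Evaluating $G$ accordingly gives a linear form $G_r(\gamma)$. A set $R$ of cases is *payable* if there are $v\in\mathbb R^p$ and $\gamma$ with

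$$A_r\cdot v+G_r(\gamma)\ge b_r\qquad\text{for all }r\in R.\tag{3}$$

**Rounds.** A round removes the cases in which a constant $v$ or a slope $w$ can create slack. Define

$$\begin{aligned}
V(R)&=\{v:A_r\cdot v\ge0\text{ for all }r\in R\},\\
T(R)&=\{r\in R:A_r\cdot v=0\text{ for all }v\in V(R)\},\\
W(R)&=\{w:A_r\cdot w=0\text{ and }A_{r,j}\cdot w\ge0\text{ for all }r\in T(R),\ j<k_r\},\\
R'&=\{r\in T(R):A_{r,j}\cdot w=0\text{ for all }w\in W(R),\ j<k_r\}.
\end{aligned}$$

Let $R_0$ be the set of all cases and $R_{i+1}=R_i'$. The *exponent* $d$ of $S$ is the least $i$ for which $R_i$ is payable, or $\infty$ if there is none.

There are at most $2^{O(m\log m)}|S|$ cases, and the decreasing sequence $(R_i)$ stabilizes within that many rounds. Payability and membership in $T(R)$ and $R'$ are decided by linear programs. So $d$ is computable in time $2^{O(m\log m)}\mathrm{poly}(|S|)$.

### 3.4 Constructing Logarithmic Solutions

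Put $L=m+\ln n$. Real levels $\ell_1>\dots>\ell_k$ are *admissible* if they lie in $[-L,L]$ and consecutive levels differ by at least $1/m$. For an ordering $\pi$ of $[k]$, let

$$\mu_\pi(s)=\prod_{j=1}^k\frac{s_{\pi(j)}}{s_{\pi(j)}+\dots+s_{\pi(k)}}.$$

**Lemma 3.2 (Mixture).** *Let $s\in[1,n]^k$ with $k\le m$. Then $\mu(s)$ is a probability distribution, and there are admissible levels $\ell^\pi$ for each $\pi$ such that every nonempty $I$ satisfies*

$$\ln s_I=\sum_\pi\mu_\pi(s)\max\{\ell^\pi_j:\pi(j)\in I\}.$$

*If $\pi$ is drawn from $\mu(s)$, the ordering it induces on disjoint nonempty sets $I_1,\dots,I_a$ has distribution $\mu(s_{I_1},\dots,s_{I_a})$.*

The proof, in Appendix A, conditions independent exponential variables on their order.

**Lemma 3.3 (Construction).** *If $d<\infty$, then $S$ has a solution at every scale with*

$$f(s)=\alpha(\ln n)+\beta(\ln n)\ln s,$$

*where $\alpha$ and $\beta$ are vectors of rational polynomials of degree at most $d$ and $d-1$. The bounded unknowns are bounded rational functions of gaps and sizes, independent of $n$.*

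*Proof.* Let $(v,\gamma)$ be a rational solution of (3) for $R_d$. For each $i<d$, sum and scale witnesses to obtain rational $v_i\in V(R_i)$ and $w_i\in W(R_i)$ such that

$$A_r\cdot v_i\ge1\ \text{ on }R_i\setminus T(R_i),\qquad\sum_{j<k_r}A_{r,j}\cdot w_i\ge1\ \text{ on }T(R_i)\setminus R_{i+1}.$$

Put $F_i(\ell)=DL\,v_i+m\ell\,w_i$, where $D$ is a large integer. On admissible levels, (2) gives the following.

- If $r\in R_{i+1}$, then $\Lambda_r(F_i;\ell)=0$.
- If $r\in T(R_i)\setminus R_{i+1}$, then $\Lambda_r(F_i;\ell)\ge1$.
- If $r\in R_i\setminus T(R_i)$, then $\Lambda_r(F_i;\ell)\ge DL-O(L)\ge1$, by the choice of $D$.

Choose an integer $E\ge1$ such that all cases satisfy $|\Lambda_r(F_i;\ell)|\le EL$ and $A_r\cdot v+G_r(\gamma)\ge b_r-E$. Define

$$F=v+E\sum_{i<d}(1+EL)^{d-1-i}F_i.$$

We claim that $\Lambda_r(F;\ell)+G_r(\gamma)\ge b_r$ for every case and all admissible levels. For $r\in R_d$, every $F_i$ contributes zero. For $r\in R_i\setminus R_{i+1}$, earlier rounds contribute zero. With $u=d-1-i$, the remaining rounds contribute at least

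$$E\Big((1+EL)^u-EL\sum_{j<u}(1+EL)^j\Big)=E.$$

This proves the claim.

Now set $f(s)=F(\ln s)$. For each bounded unknown $g$, set $g(\bar s)=\sum_\sigma\mu_\sigma(\bar s)\gamma(g,\sigma)$. Since $F$ is affine, Lemma 3.2 expresses the left side of (1) as the $\mu(s)$-average of $\Lambda_r(F;\ell^\pi)+G_r(\gamma)$ over the cases of that constraint. Hence (1) holds on $[1,n]^k$.

A coordinate of $f$ with a dummy argument takes equal values at $1$ and $2$, so it is constant. Substituting key differences for the gaps therefore gives a solution of $S$. ∎

### 3.5 Completeness

Fix $S$ and $K$. Constants in this section may depend on both.

An *$\varepsilon$-solution on $N$ levels* consists of a function $F:[N]\to\mathbb R^p$ and, for each bounded unknown $g$, a function $\Gamma_g$ on tuples of distinct levels with $|\Gamma_g|\le K$. For every case and all $h_1>\dots>h_{k_r}$ in $[N]$, it must satisfy

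$$\Lambda_r(F;h)+G_r(\Gamma;h)\ge b_r-\varepsilon.$$

Here $G_r(\Gamma;h)$ replaces each $g$ by $\Gamma_g$, and each sum by the level of its highest variable. The *roughness* of $F$ on a set $R$ of cases is

$$\rho_R(F)=\max\big\{|A_{r,j}\cdot(F(h+1)-F(h))|:r\in R,\ j<k_r,\ h<N\big\},$$

with $\max\emptyset=0$. We show that a small solution has small roughness, that each round reduces roughness, and that an unpayable set must remain rough.

**Lemma 3.4 (Sampling).** *Let $n$ be sufficiently large and $H=\ln n$. Suppose that $S$ has a solution at scale $n$ with bounded unknowns at most $K$ in absolute value and magnitude at most $M$, where $M\ge K$. Let $B\ge2$ and $N=\lfloor H/(4\ln B)\rfloor\ge1$. Then there is an $\varepsilon$-solution on $N$ levels with*

$$\varepsilon=O\Big(Mn^{-1/8}+\frac M{HB}+\frac1B\Big),\qquad\rho_{R_0}(F)=O(M/N).$$

The proof, in Appendix B, averages over random translations and dilations.

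**Lemma 3.5 (Smoothing).** *There is a constant $\kappa\ge1$ with the following property. Let $(F,\Gamma)$ be an $\varepsilon$-solution on $N$ levels with $\varepsilon\le1$, let $R$ be a set of cases, and let $U$ be an integer with $m\le U<N/2$. Then there is an $\varepsilon$-solution $(F',\Gamma')$ on $N-2U$ levels with*

$$\rho_{R'}(F')\le\frac\kappa U\big(\rho_R(F)+1\big).$$

*Proof.* We use the error bound of Hoffman [1952]: a vector that violates a fixed homogeneous linear system by at most $\eta$ lies within $O(\eta)$ of its solution cone. Put $\eta=\rho_R(F)+1$. Since $\Gamma$ is bounded, $\Lambda_r(F;h)\ge-O(1)$ for every case.

Let $h\le N-m+1$. Evaluating (2) at consecutive levels with lowest level $h$ gives $A_r\cdot F(h)\ge-O(\eta)$ for all $r\in R$. Thus $F(h)$ is within $O(\eta)$ of $V(R)$, and

$$|A_r\cdot F(h)|=O(\eta)\qquad\text{for }r\in T(R).\tag{4}$$

Now let $h\le N-2U$ and $w=F(h+U)-F(h)$. For $r\in T(R)$, (4) gives $|A_r\cdot w|=O(\eta)$.

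Fix also $j<k_r$. Place the lowest $k_r-j$ variables on consecutive levels starting at $h$, and the highest $j$ on consecutive levels starting at $h+U$. Every term of (2) is $O(\eta)$ except

$$A_{r,j}\cdot\big(F(h+U)-F(h+k_r-j-1)\big)=A_{r,j}\cdot w+O(\eta).$$

Hence $A_{r,j}\cdot w\ge-O(\eta)$. It follows that $w$ is within $O(\eta)$ of $W(R)$, so $|A_{r,j}\cdot w|=O(\eta)$ for all $r\in R'$.

Let $(F',\Gamma')$ be the average of the shifts of $(F,\Gamma)$ by $0,\dots,U-1$ levels. By linearity, it is an $\varepsilon$-solution. Moreover, $F'(h+1)-F'(h)=w/U$, which gives the bound. There are finitely many sets $R$, so one constant serves for all. ∎

**Lemma 3.6 (Roughness).** *There are positive constants $\varepsilon_0\le1$, $\rho_0$ and $N_0$ such that every $\varepsilon_0$-solution on at least $N_0$ levels has $\rho_R(F)\ge\rho_0$ for every unpayable $R$.*

*Proof.* By Farkas' lemma, there is $\delta>0$ such that, for each unpayable $R$, every pair $(v,\gamma)$ violates some inequality (3) by more than $\delta$.

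Round the values of $\Gamma$ to a finite grid, fine enough that each $G_r$ changes by at most $\delta/3$. Color each set of at most $m$ levels by the rounded values of the $\Gamma_g$ of that arity on all its orderings. By Ramsey's theorem, for a constant $N_0$, the first $N_0$ levels contain a set $J$ of size $m$ in which the color of a subset depends only on its cardinality. These colors define an order table $\gamma$.

Put $v=F(\min J)$, and evaluate each $r\in R$ at the lowest $k_r$ levels of $J$. By (2),

$$A_r\cdot v+G_r(\gamma)\ge b_r-\varepsilon_0-\delta/3-N_0\,\rho_R(F).$$

The lemma follows with $\varepsilon_0=\min(1,\delta/3)$ and $\rho_0=\delta/(3N_0)$. ∎

Together, these lemmas give the main theorem.

**Theorem 3.7 (Complete inference).** *The exponent $d$ of a system $S$ as defined in Section 3.2 is computable in time $2^{O(m\log m)}\mathrm{poly}(|S|)$. If $d<\infty$, the solution of Lemma 3.3 is computable within the same time, and $\mathrm{opt}_K(n)=O(\log^d n)$ for all sufficiently large $K$. For every $K$,*

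$$\mathrm{opt}_K(n)\ge\begin{cases}\Omega(\log n)&\text{if }d=1,\\ \Omega\big((\log n/\log\log n)^d\big)&\text{if }2\le d<\infty,\\ \exp\big(\Omega(\sqrt{\log n})\big)&\text{if }d=\infty.\end{cases}$$

*Proof.* The upper bound is Lemma 3.3. Its vectors come from the linear programs of Section 3.3, and $D$ and $E$ are computed from their entries. This gives the running time.

For the lower bounds, let $M$ be the maximum of $K$ and the magnitude of a solution at scale $n$. Fix an integer $U_0\ge\max(m,2\kappa,4\kappa/\rho_0)$. Apply Lemma 3.4, and then apply Lemma 3.5 to $R_0,\dots,R_{i-1}$ with a window $U\ge U_0$. The resulting roughness on $R_i$ is at most

$$(\kappa/U)^i\,O(M/N)+2\kappa/U,$$

and the second term is at most $\rho_0/2$. Suppose that $R_i$ is unpayable, $\varepsilon\le\varepsilon_0$, and $N-2iU\ge N_0$. Then Lemma 3.6 yields

$$M=\Omega\big(N(U/\kappa)^i\big).\tag{5}$$

We choose the parameters in three ways. Each time we assume an upper bound on $M$, since the conclusion already holds if that bound fails.

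- *$d=1$.* Assume $M\le H$. A large constant $B$ gives $\varepsilon\le\varepsilon_0$ and $N=\Theta(H)$. With $i=0$, (5) gives $M=\Omega(H)$.
- *$2\le d<\infty$.* Assume $M\le H^d$ and take $B=H^d$. Then $\varepsilon\to0$ and $N=\Theta(H/\ln H)$. With $i=d-1$ and $U=\lfloor N/(4d)\rfloor$, (5) gives $M=\Omega(N^d)$.
- *$d=\infty$.* Assume $M\le\exp\sqrt H$ and take $B=\exp\sqrt H$. Then $\varepsilon\to0$ and $N=\Theta(\sqrt H)$. With $U=U_0$ and $i=\lfloor N/(4U_0)\rfloor$, (5) gives $M=\Omega(2^i)$. ∎

For a program, we apply the theorem to its generic annotation. Unit weights and replacing keys by their ranks make $n$ linear in the number $k$ of nodes of the input. For finite $d$, Lemma 3.1 then bounds the cost by $O(k^2\log^dk)$. If the system also requires the symbols of the input to have zero rates, its exponent gives the bound $O(k\log^dk)$.

Different operations may also be given different budgets.

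**Corollary 3.8.** *Given $d_i\in\mathbb N$ for each principal unknown $f_i$, it is decidable whether $S$ has solutions at all scales with $\max|f_i|=O(\log^{d_i}n)$ and uniformly bounded remaining unknowns.*

*Proof.* Let $d^*=\max_i d_i$. Add principal constants $u_0,\dots,u_{d^*}$ with $u_0\ge1$ and $-u_{d_i}\le f_i\le u_{d_i}$. For each $j<d^*$, add a principal unknown $z_j$ with

$$0\le z_j(s)\le u_{j+1},\qquad2z_j(s+t)-z_j(s)-z_j(t)\ge u_j.$$

Taking $s=t=2^h$ shows that $u_{j+1}\ge u_j\lfloor\lg n\rfloor/2$. So a solution of magnitude $O(\log^{d^*}n)$ meets every budget. Conversely, solutions that meet the budgets extend by $u_j=c\lg^jn$ and $z_j(s)=u_j\lg s$, for a constant $c$. By Theorem 3.7, it suffices to test whether the enlarged system has exponent at most $d^*$. ∎

### 3.6 Leading Constants and Actual Costs

Annotations in type systems usually do not mention a global bound $n$. For such annotations over sizes alone, the logarithm loses nothing even in its coefficient.

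**Theorem 3.9 (Leading constants).** *Let $S$ have no keys and no bounded unknowns. Suppose that functions $f_i(s)=O(\log s)$, independent of $n$, solve $S$ at every scale. Then $S$ has such a solution in which each unary unknown equals $v_i+w_i\ln s$ for $s\ge1$, where*

$$\liminf_{s\to\infty}\frac{f_i(s)}{\ln s}\le w_i\le\limsup_{s\to\infty}\frac{f_i(s)}{\ln s}.$$

The proof is in Appendix C.

The lower bounds so far concern annotations. In one model they also describe executions. A *token system* rewrites finite multisets of tokens of finitely many kinds, each carrying at most two keys or one size. A rule replaces one multiset by another at a rational cost, with arguments and guards as in Section 3.2.

The constraints of a token system assign a nonnegative principal unknown to each kind. They require every rule to release at least its cost.

**Proposition 3.10.** *At scale $n$, the supremum over runs of a token system from nonempty multisets of the cost per initial token equals $\mathrm{opt}_K(n)$.*

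*Proof.* The potential method bounds the supremum by $\mathrm{opt}_K(n)$. Conversely, let $M$ be rational with $0\le M<\mathrm{opt}_K(n)$. The finite linear program at scale $n$ has no solution with $0\le f\le M$.

By Farkas' lemma, some finite multiset of rule instances has total cost greater than $MD$. Here $D$ is the sum, over all tokens, of the positive part of their net consumption. Start with the left sides of all these instances, one further token, and $j$ copies of that positive net consumption. The instances can then be executed as a batch $j$ times. For large $j$, the cost per initial token exceeds $M$. ∎

## 4 Evaluation

We examine which programs the constraints cover and whether Theorem 3.7 can be strengthened. The algorithm has not been implemented. The annotations below are written by hand, and by Theorem 3.7 they show which exponent it returns. Its own constants may be larger.

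### 4.1 Benchmark Programs

The table gives bounds for $n$ elements of unit weight. The letters $e,e'$ denote cells. Rules cost one unit unless stated otherwise, and omitted annotations are zero.

| Program | Rates forced to zero | Exponent | Bound |
|---|---|---|---|
| Insertion sort | none | 0 | $1+2n+\#\text{inversions}$ |
| Merge sort | input symbols | 1 | $3n\lg n+7n$ |
| Splay access | all | 1 | $3\lg n+1$, amortized |
| Skew heap meld | all | 1 | $4\ln n+5$, amortized |

Exponent zero is impossible in the last three rows. By Lemma 3.1, it would give comparison sorting in linear time, or constant amortized cost for repeatedly splaying a deepest node.

**Insertion sort.** Let $e$ and $e'$ have keys $x$ and $y$.

```
sort(Nil)            -> Nil
sort(In[x](e,t))     -> ins[x](e, sort(t))
ins[x](e,Nil)        -> Out(e,Nil)
ins[x](e,Out(e',t))  -> Out(e', ins[x](e,t))    if y < x
ins[x](e,Out(e',t))  -> Out(e, Out(e',t))       if y >= x
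```

Give `sort` and `ins` potential 1, and `In` potential 2. Give the second arguments of `In` and `ins` the rate $\mathsf{ite}(x>\nu,1,0)$. This rate pays for the fourth rule.

**Merge sort.** The bracketed keys are ghost positions, guarded by $x<y<z$.

```
sort[x](e,Nil)             -> Out(e,Nil)
sort[x](e,In[x,y](e',t))   -> fork[x,y](e,e',split[x,y](t))
split[x,y](Nil)            -> Pair(Nil,Nil)
split[x,y](In[y,z](e,t))   -> put[x,z](e,split[y,z](t))
put[x,z](e,Pair(a,b))      -> Pair(In[x,z](e,b),a)
fork[x,y](e,e',Pair(a,b))  -> merge(sort[x](e,a),sort[y](e',b))
merge(Nil,b)               -> b
merge(Out(e,a),Out(e',b))  -> Out(e,merge(a,Out(e',b)))   if key e <= key e'
```

The two rules for `merge` have symmetric counterparts. The input is `sort[1](e1, In[1,2](e2, In[2,3](...)))`. The positions never block a step, because `split[x,y]` turns a chain of positions starting at $y$ into chains starting at $x$ and at $y$.

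For $x<y$, let $f(x,y)=1+\frac32\lg\frac n{y-x}$, and set

$$q_{\mathsf{split}}=f,\quad q_{\mathsf{In}}=2f+5,\quad q_{\mathsf{put}}=2f+7,\quad q_{\mathsf{fork}}=6,\quad q_{\mathsf{sort}}=q_{\mathsf{merge}}=1.$$

Give both arguments of `Pair` and `merge` rate 1. The fourth rule requires $f(x,y)+f(y,z)-2f(x,z)\ge3$, which follows from $(s+t)^2\ge4st$. The other rules need at most $f\ge1$. The initial potential is $1+(n-1)(3\lg n+7)$.

**Splay trees.** Mark the accessed node with its own symbol, and write the zig, zig-zig and zig-zag steps as rules that cost their number of rotations. A wrapper symbol confines the zig step to the root, where the mark is removed.

Give a node whose subtree has size $s$ the potential $\lg s$, and give the marked node a further $1+3\lg(n/s)$. The constraints follow from the step inequalities of Sleator and Tarjan [1985]. If the marked subtree grows from $s$ to $s'$, a double step has amortized cost at most $3\lg(s'/s)$, and a zig step at most one more. Placing the mark adds at most $3\lg n+1$.

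**Skew heaps.** Melding [Sleator and Tarjan 1986] uses the following rules, and their variants with the arguments on the left exchanged. The comparison that chooses between them plays no role in the bound.

```
meld(Nil,h)          -> h
meld(Node(a,e,b),h)  -> Node(meld(b,h),e,a)
```

Give a node the bounded potential $\beta=|b|/(|a|+|e|+|b|)$. Give $\mathsf{meld}(u,v)$ the potential $1+2\lambda(|u|)+2\lambda(|v|)$, where $\lambda(0)=0$ and $\lambda(s)=1+\ln s$ otherwise.

In the second rule, the potential of `meld` drops by at least $2(1-\beta)$, and the old node releases $\beta$. The new node needs at most $1-\beta$. This leaves one unit for the step.

### 4.2 Sharpness

All unknowns in the following systems are principal.

**Every finite exponent occurs.** Require $f_0\ge1$ and, for $1\le i\le d$,

$$f_i\ge0,\qquad2f_i(s+t)-f_i(s)-f_i(t)\ge f_{i-1}(s+t).$$

A solution is $f_0=1$ and $f_i(s)=(\lg n)^{i-1}\lg s$. Taking $s=t=2^h$ shows by induction that every solution has $f_i(2^h)=\Omega(h^i)$.

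**The gap is tight.** Consider

$$f\ge1,\qquad u(s+t)-u(s)+f(s+t)-2f(t)\ge0.$$

Take the case of the first constraint and the case of the second with $s$ above $t$. Together they force the $f$-coordinates of $V(R)$ and $W(R)$ to vanish. They survive every round and are unpayable, so $d=\infty$.

Put $Q=2^{\sqrt{\lg n}}$, $f(s)=s^{1/\sqrt{\lg n}}$ and $u(s)=2Q^2\ln s$. If $s+t\ge Qt$, then $f(s+t)\ge2f(t)$. Otherwise, $u(s+t)-u(s)\ge2Q^2t/(s+t)\ge2Q\ge2f(t)$. Hence $\mathrm{opt}_K(n)=\exp(\Theta(\sqrt{\log n}))$.

**Some $\log\log n$ loss is necessary.** Consider

$$f\ge0,\qquad u(s+t)-u(s)+f(s+t)-f(t)\ge1,\qquad2z(s+t)-z(s)-z(t)\ge f(s+t).$$

The outer constraints force the $f$-coordinate of $W(R_0)$ to vanish. The middle case with $s$ above $t$ therefore lies in $R_1$. It is unpayable, so $d\ge2$.

For large $n$, put $Q=\sqrt{\ln n}$. The same case distinction as before verifies the solution $f(s)=\ln s/\ln Q$, $u(s)=Q\ln s$, $z(s)=f(n)\ln s$. Thus $d=2$, while $\mathrm{opt}_K(n)=O(\log^2n/\log\log n)$.

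### 4.3 Discussion and Limitations

Completeness is relative to the constraint system. Outside token systems, a program may be faster than any annotation of the permitted shape can show. The magnitude counts all principal unknowns, including those of intermediate terms. For $d\ge2$, we do not determine the exact power of $\log\log n$.

Sizes are sums of arbitrary weights. They cannot be compared in guards, and weights cannot be fixed to 1 in the constraints. Allowing $f(1)$ and $f(s+1)$ would let a system define a linear recurrence sequence, scaled to be bounded, and assert its nonnegativity. An extension of Theorem 3.7 would then decide the Positivity Problem [Ouaknine and Worrell 2014].

We do not treat growing unknowns of two sizes or three keys. The core language also omits higher-order functions, copying of data, and the exponential potentials of liquid resource types.

## 5 Related Work

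The starting point of this work is the use of functions of program values as annotations by Knoth et al. [2020]. Our rates adapt their abstract potentials, and the use of term rewriting for amortized analysis follows Hofmann and Moser [2014]. Xu and Wang [2026] allow recursively defined potentials in a dependent type system and conjecture that inference for it is undecidable.

The closest work on inference is the logarithmic analysis of Hofmann et al. [2021], automated by Leutgeb et al. [2021] and extended to skew and leftist heaps by Walch et al. [2026]. These systems infer the coefficients of chosen templates. They obtain good constants, and the last supports guards on sizes, which we do not. Our results concern the choice of the function itself: within our fragment, failure of the algorithm rules out every polylogarithmic solution. Chatterjee et al. [2017] derive $O(n\log n)$ for merge sort from templates over numeric programs.

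The sum-of-logarithms potential is due to Sleator and Tarjan [1985], and Schoenmakers [1993] derives potentials for splaying by calculation. Chalermsook et al. [2015] give sufficient conditions and necessary conditions for this potential to prove the access lemma. Their question about other potentials concerns nonlocal heuristics, which lie outside our setting. Logarithms of gaps between keys appear as potentials in Farach and Thorup [1998].

Removing constraints through successive linear programs is familiar from lexicographic ranking functions [Alias et al. 2010] and from the complexity analysis of vector addition systems [Brázdil et al. 2018; Zuleger 2020]. Our rounds adapt this idea to levels. Lemma 3.2 rests on classical properties of competing exponential variables [Rényi 1953; Yellott 1977]. Lemma 3.6 uses Ramsey's theorem to obtain order invariance, as Naor and Stockmeyer [1995] do. Ghosh et al. [2023] solve infinite linear programs over data with equality, whereas we study how solutions grow with an ordered, additive range.

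## A Proof of Lemma 3.2

Let $X_1,\dots,X_k$ be independent exponential variables with rates $s_1,\dots,s_k$, and let $\pi$ list them in increasing order. By memorylessness, $\pi$ has distribution $\mu(s)$. Conditionally on $\pi$, the ordered variables have the joint distribution

$$X_{\pi(j)}=\sum_{i\le j}\frac{\xi_i}{\lambda_i},\qquad\lambda_i=s_{\pi(i)}+\dots+s_{\pi(k)},$$

where the $\xi_i$ are independent exponential variables with rate 1.

Put $\Sigma_j=\xi_1+\dots+\xi_j$. The ratio $\Sigma_j/\Sigma_{j+1}$ has density $ju^{j-1}$ on $[0,1]$, so $\mathbb E\ln(\Sigma_{j+1}/\Sigma_j)=1/j$. Define

$$\ell_j^\pi=\mathbb E\ln\xi_1-\mathbb E[\ln X_{\pi(j)}\mid\pi].$$

Since $1\le\lambda_i\le mn$, we have $\Sigma_j/(mn)\le X_{\pi(j)}\le\Sigma_j$. Hence

$$-\sum_{i<j}\frac1i\le\ell_j^\pi\le\ln(mn),$$

so $|\ell_j^\pi|\le L$. Since the $\lambda_i$ decrease, $X_{\pi(j+1)}/X_{\pi(j)}\ge\Sigma_{j+1}/\Sigma_j$. Therefore $\ell_j^\pi-\ell_{j+1}^\pi\ge1/j$, and the levels are admissible.

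The variable $\min_{i\in I}X_i$ is exponential with rate $s_I$, so

$$\ln s_I=\mathbb E\ln\xi_1-\mathbb E\ln\min_{i\in I}X_i.$$

Conditioning on $\pi$ gives the identity of the lemma. Minima over disjoint sets are independent, which gives the last assertion. ∎

## B Proof of Lemma 3.4

We repeatedly use the following *rounding fact*. If $Y$ is uniform on an interval of length $Q$, then $\lceil Y+a\rceil$ and $\lceil Y+b\rceil$ have total variation distance at most $|a-b|/Q$.

**Removing keys.** Let $X$ be uniform on $[\lfloor n/2\rfloor]$. For each unknown, define its gap version by placing its least key argument at $X$ and taking the expectation. For example, $f(x,y)$ gives $s\mapsto\mathbb Ef(X,X+s)$. Unknowns without key arguments are unchanged.

Take integer values at most $3\sqrt n$ for the variables of a gap constraint. Instantiate the original constraint with these values and with least key $X$. For large $n$, this is an instance at scale $n$.

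The least key of any application is $X+u$ for some $u\le3m\sqrt n$. It is therefore within total variation distance $O(n^{-1/2})$ of $X$. Taking expectations, the gap versions satisfy (1) at these values up to an error $O(Mn^{-1/2})$. The added constraints for dummy arguments hold exactly. From now on, $f$ and $g$ denote the gap versions.

**Choosing levels.** Let $\tau$ be uniform on $[H/8,H/4]$. For $h\in[N]$, let $Z_h$ be uniform on $[B^h,2B^h]$, with all these variables independent. Put $Y_h=\exp(\tau)Z_h$, so that $Y_h\le2\sqrt n$. Given $\tau$, each $Y_h$ is uniform on an interval of length at least $n^{1/8}$. Define

$$F(h)=\mathbb Ef(\lceil Y_h\rceil),\qquad\Gamma_g(h_1,\dots,h_a)=\mathbb Eg(\lceil Y_{h_1}\rceil,\dots,\lceil Y_{h_a}\rceil).$$

For $0\le\ell\le H/4+\ln(2m)$, let

$$\varphi(\ell)=\mathbb Ef(\lceil\exp(\tau+\ell)\rceil).$$

This is a moving average of width $H/8$, so each coordinate is $(16M/H)$-Lipschitz. We have $F(h)=\mathbb E\varphi(\ln Z_h)$, and $Z_{h+1}$ is distributed as $BZ_h$. Hence $F(h+1)-F(h)=O(M\ln B/H)=O(M/N)$, which is the roughness bound.

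Fix a case and levels $h_1>\dots>h_k$. Substitute $s_{\pi(j)}=\lceil Y_{h_j}\rceil$ in (1) and take expectations. It remains to estimate each term.

**Principal terms.** Let $h$ be the highest level of a variable in $I$, and let $Z_I$ be the sum of the variables $Z_{h_j}$ with $\pi(j)\in I$. Condition on everything except $Z_h$. Both $s_I$ and $\lceil\exp(\tau)Z_I\rceil$ have the form $\lceil Y_h+a\rceil$, with shifts that differ by at most $m$. By the rounding fact,

$$\mathbb Ef(s_I)=\mathbb E\varphi(\ln Z_I)+O(Mn^{-1/8}).$$

Moreover, $1\le Z_I/Z_h\le1+2m/B$. The Lipschitz bound therefore gives $\mathbb E\varphi(\ln Z_I)=F(h)+O(M/(HB))$.

**Bounded terms.** The arguments of an application are disjoint sums. Condition on $\tau$ and on every $Z_h$ that does not belong to the highest variable of one of these sums. The arguments are then independent.

An argument with highest level $h$ has the form $\lceil Y_h+a\rceil$ with $0\le a\le3m\exp(\tau)B^{h-1}$. By the rounding fact, it is within total variation distance $3m/B$ of $\lceil Y_h\rceil$. So the expectation of the application differs from the corresponding value of $\Gamma_g$ by $O(K/B)$.

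Adding the errors proves the lemma. ∎

## C Proof of Theorem 3.9

Pass to the gap form. Then $f$ satisfies (1), with $G=0$, for all positive integers.

**Choosing the slope.** For a large parameter $H$, let $\tau_1$ be uniform on $[\sqrt H,H+\sqrt H]$, and let $\tau_2$ be independent and uniform on $[0,\sqrt H]$. Put

$$\chi(u)=\mathbb Ef(\lceil\exp(u+\tau_2)\rceil),\qquad\varphi_H(\ell)=\mathbb E\chi(\tau_1+\ell),\qquad w_H=\frac{\chi(H+\sqrt H)}H.$$

The vectors $w_H$ are bounded. Let $H\to\infty$ along a sequence on which they converge to some $w$. Each $w_H$ is an average of values $f(s)/H$ with $\ln s=H+O(\sqrt H)$. So the coordinates of $w$ lie in the ranges stated in the theorem.

The function $\chi$ is $O(\sqrt H)$-Lipschitz on $[0,3H]$. Uniformly for $\ell$ in a bounded subset of $[0,\infty)$,

$$\varphi_H'(\ell)=\frac{\chi(H+\sqrt H+\ell)-\chi(\sqrt H+\ell)}H=w+o(1),$$

and therefore

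$$\varphi_H(\ell)=\varphi_H(0)+\ell w+o(1).\tag{6}$$

For each constraint $c$, write $A_c=\sum_Ia_I$ and $\Psi_c(\sigma)=\sum_I(a_I\cdot w)\ln\sigma_I$, where $\sigma\in[1,\infty)^k$.

**Each $\Psi_c$ is bounded below.** Fix a case $r$ of $c$ and $j\le k$, and let $J=\{\pi(1),\dots,\pi(j)\}$. For $i\in J$, take $s_i=\lceil\exp(H+\sqrt H+\tau_2)Z_i\rceil$, with independent $Z_i$ uniform on $[1,2]$. Take $s_i=1$ otherwise.

If $I$ meets $J$, the rounding fact of Appendix B gives

$$\mathbb Ef(s_I)=\mathbb E\chi(H+\sqrt H+\ln Z_{I\cap J})+o(1)=Hw_H+O(\sqrt H).$$

Otherwise $f(s_I)=O(1)$. Dividing the expectation of (1) by $H$ yields $A_{r,j}\cdot w\ge0$.

Now let $\pi$ sort $\sigma$ in decreasing order. Identity (2) remains valid with ties, and it shows that $\sum_I(a_I\cdot w)\max_{i\in I}\ln\sigma_i\ge0$. Each $\ln\sigma_I$ differs from this maximum by at most $\ln m$. So $\inf\Psi_c$ is finite.

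**Choosing the constant.** The set

$$P=\{(y_c)_c:\text{some }v\text{ satisfies }A_c\cdot v\ge y_c\text{ for all }c\}$$

is a projection of a polyhedron and is therefore closed.

Choose $\delta>0$ and one point $\sigma^c$ for each constraint. Let the $Z^c_i$ be independent and uniform on $[\sigma_i^c,(1+\delta)\sigma_i^c]$. Substitute $s_i=\lceil\exp(\tau_1+\tau_2)Z_i^c\rceil$ in constraint $c$. By the rounding fact,

$$\sum_Ia_I\cdot\mathbb E\varphi_H(\ln Z_I^c)\ge b_c-o(1).$$

By (6), the single vector $\varphi_H(0)$ satisfies

$$A_c\cdot\varphi_H(0)\ge b_c-\mathbb E\Psi_c(Z^c)-o(1)\qquad\text{for all }c.$$

Let $H\to\infty$, then $\delta\to0$, and finally let each $\Psi_c(\sigma^c)$ approach its infimum. Since $P$ is closed, it contains $(b_c-\inf\Psi_c)_c$.

A witness $v$ satisfies $A_c\cdot v+\Psi_c(\sigma)\ge b_c$ for all $c$ and $\sigma$. Thus $v+w\ln s$ solves every constraint. A coordinate with a dummy argument has $w_i=0$, so this is also a solution of $S$. ∎
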